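# Estimating and controlling the false discovery proportion from two replicates under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When test statistics have strong long-range correlations, the false discovery proportion (FDP) of the Benjamini–Hochberg procedure has a random limit, and false discoveries arrive in bursts. The usual remedy is to estimate a factor model from a growing number of samples. We show that in the two-group mixture model two samples are enough, and no factor model is needed. For $m$ Gaussian tests with a majority of nulls and arbitrary nonnull effects, we construct a bound on the number of false discoveries that is valid at all thresholds in finite samples. Its error is $o_p(m)$, uniformly over all unknown covariance matrices with bounded diagonal. The resulting procedure controls the FDP and asymptotically matches an oracle threshold chosen with knowledge of the nulls. With one sample this is impossible. When the nonnulls share a common mean, an explicit procedure run at level $q$ has FDP equal to $q+O_p(m^{-1/2})$ under a factor model with any number of factors.

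## 1. Introduction

The procedure of Benjamini and Hochberg (1995), or BH, aims to keep the mean of the false discovery proportion (FDP) below a level $q$. Under correlation, that mean says little about the data set at hand (Owen, 2005; Efron, 2007). Kluger and Owen (2024) made this precise in a two-group mixture model with latent factors. They showed that the FDP of BH is asymptotically normal around a value determined by the unobserved factors. That value can be as large as one, with a positive fraction of all hypotheses falsely rejected. They call this behavior bursty.

Kluger and Owen suggest removing the factors before testing, and they point out two difficulties. Removing factors can remove signal, so the methods often assume sparse nonnulls. Also, the factors, the loadings and even their number are hard to estimate from few samples. Their example has 22,283 genes and 37 subjects. This paper asks whether bursts can be corrected in that regime, where the number $m$ of tests grows and the number of samples does not.

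The quantity to be learned is the *realized null distribution*, the empirical distribution of the $m$ noise terms in the experiment that was actually run. Fan, Han and Gu (2012) approximate the FDP under an arbitrary but known covariance. For unknown covariance, Fan and Han (2017), Wang et al. (2017) and Fan et al. (2019) use structural assumptions and a growing sample size. Permutation bounds (Meinshausen, 2006; Hemerik, Solari and Goeman, 2019) need no such structure, but they track an upper quantile of the number of false discoveries. Under strong correlation that quantile stays far from the realized number.

Other work estimates the realized null from the test statistics alone. The theory assumes that it is normal, which covers equicorrelation (Efron, 2004; Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2024). Sun and Stephens (2018) fit a more flexible realized null jointly with the effect distribution. Sun (2026) finds that this fit tracks the FDP in experiments, and lists intervals for the realized FDP as an open question. Zheng et al. (2026) show that knowing the realized null would give optimal FDP control under any dependence. To our knowledge, no estimate of it has been proved consistent for arbitrary unknown covariance and a bounded number of samples.

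We work in the two-group model with an arbitrary effect distribution that puts more than half of its mass at zero. Our contributions are as follows.

1. From two Gaussian replicates, we obtain an upper confidence bound for the number of false discoveries that holds at all thresholds and for every $m$. It is asymptotically exact, uniformly over the covariance matrix.
2. The resulting procedure controls the FDP and asymptotically rejects as much as the best threshold chosen with knowledge of the nulls.
3. The realized null is estimated at rate $(\log m)^{-1/2}$, up to a factor $(\log\log m)^2$. No rate faster than $(\log m)^{-1/2}$ is possible, even for a known equicorrelation matrix.
4. In the model of Kluger and Owen, with a fixed nonnull proportion below $1/2$ and one extra replicate, an explicit procedure has $\mathrm{FDP}=q+O_p(m^{-1/2})$ without conditioning on the factors.
5. One replicate is not enough, even with known variances and at most two factors.
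6. Gaussianity can be replaced by symmetry and sub-Gaussian tails if the number of replicates grows, however slowly.

To qualify points 1–3, the general bound is defined by an infinite-dimensional optimization and its constants are very large. These results establish what is possible, and they do not yet give a practical method. The procedure in point 4 needs only a two-dimensional minimization.

The proofs use the data to form two unbiased estimates of the effect vector whose noise scales are in a *random* ratio. The characteristic function of each histogram is nearly the product of an effect term and a noise term. The effect term is common to the two. The random ratio dilates the complex zeros of one noise term relative to those of the other, so the noise terms share no zeros, whatever the dependence. We show that this determines the factorization.

Identification through the absence of common zeros is classical in multichannel blind deconvolution (Xu et al., 1995). The closest statistical work is Gassiat, Le Corff and Lehéricy (2022), who identify a multivariate deconvolution model by assuming a condition of this kind together with tails lighter than Gaussian. Here the condition is enforced by randomization, with a quantitative bound, and Gaussian tails are allowed. The lemma of Kotlarski (1967) does not apply, because two independent noise vectors need not look independent across tests: under a pure one-factor model they are proportional. Our Gaussian construction is the data splitting of Rasines and Young (2023) and Leiner et al. (2025), with a random splitting parameter.

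Section 2 gives the model and the procedure. Section 3 states the main theorems, and Section 4 draws their consequences for testing. Section 5 treats the factor model with a common nonnull mean. Section 6 gives lower bounds and Section 7 is a discussion. The longer proofs are in the supplement.

## 2. Setup and definitions

### 2.1. Two-group mixture model with replicates

The effects $\theta_1,\dots,\theta_m$ are IID from an unknown distribution $G$. Hypothesis $i$ is null if $\theta_i=0$. Put $\pi_0=G(\{0\})$ and $\pi_1=1-\pi_0$. We observe
$$D^{(k)}=\theta+E^{(k)}\in\mathbb R^m,\qquad k=1,\dots,n,$$
where the errors are independent of $\theta$. We consider two error models.

**Gaussian model.** Here $n=2$, and $E^{(1)},E^{(2)}$ are independent $\mathcal N(0,2\Sigma)$. The matrix $\Sigma$ is unknown, possibly singular, and restricted only by $\Sigma_{ii}\le1$.

**Symmetric model.** Here $n\ge2$, and $(\pm E^{(1)},\dots,\pm E^{(n)})$ has the same distribution for all choices of the $n$ signs. Also $m^{-1}\sum_i\mathbb E\exp\{9(E_i^{(k)})^2/8\}\le2$ for each $k$.

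The numerical constants only fix the units. Neither model restricts the dependence between tests. In a case-control study with exchangeable error vectors, the differences within $n$ disjoint case-control pairs have the required symmetry.

The vector of test statistics is the average $X^{(0)}$ of the replicates. For a threshold $t$, let
$$R(t)=\#\{i:X_i^{(0)}\ge t\},\qquad V(t)=\#\{i:X_i^{(0)}\ge t,\ \theta_i=0\},$$
and $\mathrm{FDP}(t)=V(t)/\max\{R(t),1\}$. With unit variances, one-sided BH is a particular data-dependent choice of $t$. Bounds for two-sided tests follow by treating each tail separately.

### 2.2. Two auxiliary statistics

In the Gaussian model, draw $\log\lambda$ uniformly from $[-1/3,1/3]$. With $Z^*=(D^{(1)}-D^{(2)})/2$, set
$$X^{(1)}=X^{(0)}+\lambda Z^*,\qquad X^{(2)}=X^{(0)}-Z^*/\lambda.$$
In a Gaussian linear model, any one suitably scaled residual contrast can serve as $Z^*$.

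In the symmetric model, draw independent uniform signs $\omega_2,\dots,\omega_n$ and set
$$\lambda=1+\sum_{k=2}^n\omega_k2^{-k},\qquad X^{(1)}=D^{(1)},\qquad X^{(2)}=\frac1\lambda\Big(D^{(1)}+\sum_{k=2}^n\omega_k2^{-k}D^{(k)}\Big).$$

In both cases $X^{(j)}=\theta+Z^{(j)}$ for $j=0,1,2$, where $Z^{(j)}$ is a linear combination of the errors. Let $P_j$ and $F_j$ be the empirical distributions of the entries of $X^{(j)}$ and $Z^{(j)}$. Let $p_j$ and $f_j$ be their characteristic functions, which are entire. The $P_j$ are observed, and $F_0$ is the realized null distribution.

### 2.3. Conditions

**Condition 1.** The vector $\theta$ is independent of $(Z^{(0)},Z^{(1)},Z^{(2)})$, and $\pi_0\ge1/2+\eta$ for a given $\eta\in(0,1/2)$.

**Note about Condition 1.** The nonnull effects may have either sign and need no moments. They may be sparse or absent.

**Condition 2.** For $j=0,1,2$, $\ m^{-1}\sum_i\mathbb E\exp\{(Z_i^{(j)})^2/8\}\le2$.

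**Condition 3.** For $j=1,2$, $Z^{(j)}=\xi_jY^{(j)}$, where the pair of positive scalars $(\xi_1,\xi_2)$ is independent of $(Y^{(1)},Y^{(2)})$. For some $\gamma\ge0$ and every interval $I$,
$$\Pr\{\log(\xi_1/\xi_2)\in I\}\le\tfrac32|I|+\gamma.$$

**Proposition 2.1.** *Suppose that $\pi_0\ge1/2+\eta$. Conditions 1–3 hold in the Gaussian model with $\gamma=0$, and in the symmetric model with $\gamma=2^{1-n}$.*

*Proof.* Condition 1 is immediate. In the Gaussian model, $Z^{(0)}$ and $Z^*$ are independent $\mathcal N(0,\Sigma)$. Take $\xi_1^2=1+\lambda^2$ and $\xi_2^2=1+\lambda^{-2}$. Given $\lambda$, the vectors $Y^{(1)},Y^{(2)}$ are independent $\mathcal N(0,\Sigma)$. Since $\xi_1/\xi_2=\lambda$, Condition 3 holds. Since $\xi_j^2<3$, Condition 2 holds.

In the symmetric model take $\xi_1=1$ and $\xi_2=1/\lambda$. By symmetry, the distribution of $(Y^{(1)},Y^{(2)})$ given the signs does not depend on them. The variable $\lambda$ is uniform on $2^{n-1}$ points of $(1/2,3/2)$ with spacing $2^{1-n}$, which gives Condition 3. Each $Z^{(j)}$ combines the errors with total absolute weight at most 3, so Condition 2 follows by convexity. ∎

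### 2.4. The procedure

For distributions $F,F'$, define the Kolmogorov and Wasserstein distances
$$\|F-F'\|_{\rm KS}=\sup_t|F[t,\infty)-F'[t,\infty)|,\qquad W_1(F,F')=\int|F[t,\infty)-F'[t,\infty)|\,dt.$$
Write $\mathbb D_S=\{s\in\mathbb C:|s|\le S\}$. Choose $\alpha\in(0,1)$ and $S\ge1$, and put
$$A=\frac{18}\alpha,\quad N=72S^2+\log A,\quad \kappa=\Big(\frac{\alpha}{200N^2}\Big)^N,\quad d_m=\sqrt{\frac{\log(42m/\alpha)}{2m}}+\frac1m.$$

Consider distributions $(\tilde G,\tilde F_0,\tilde F_1,\tilde F_2)$, and let $\tilde f_j$ be the characteristic function of $\tilde F_j$. Call this quadruple *admissible* if $\tilde\pi_0\equiv\tilde G(\{0\})\ge1/2+\eta$ and

- **(A1)** $\int e^{z^2/8}\,d\tilde F_j\le A$ for $j=0,1,2$;
- **(A2)** $\|P_j-\tilde G*\tilde F_j\|_{\rm KS}\le d_m$ for $j=0,1,2$;
- **(A3)** $\max\{|\tilde f_1(s)|,|\tilde f_2(s)|\}\ge\kappa$ for all $s\in\mathbb D_S$.

Requirement (A3) is what prevents a candidate from explaining real effects as noise. Define
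$$U(t)=m\Big(d_m+\sup\tilde\pi_0\tilde F_0[t,\infty)\Big),$$
where the supremum is over admissible quadruples, and set $U=m$ if there are none.

Let $\hat t$ be the smallest observed value $t=X^{(0)}_i$ with $U(t)\le qR(t)$, or $\infty$ if there is none. The procedure rejects every $i$ with $X_i^{(0)}\ge\hat t$.

## 3. Statement of the theorems

**Theorem 3.1.** *Assume Conditions 1–3. For every $m$, there is an event $\mathcal E$ of probability at least $1-\alpha-\gamma N^2$ on which $(G,F_0,F_1,F_2)$ is admissible and*
$$V(t)\le U(t)\quad\text{for all }t.$$
*In particular $\mathrm{FDP}(\hat t)\le q$ on $\mathcal E$.*

The next theorem says that every admissible quadruple has nearly the right realized null. Put $S_m=\sqrt{\log m}/\log\log m$.

**Theorem 3.2.** *There are constants $C$ and $m_0$, depending only on $\eta$, with the following property. Assume Conditions 1–3. Let $m\ge m_0$ and $\max\{3,1/\alpha\}\le S\le S_m$, and put $\varepsilon=(\log S)/S$. On $\mathcal E$, every admissible quadruple satisfies*
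$$W_1(\tilde F_0,F_0)\le C\varepsilon,\qquad \tilde\pi_0\le G((-a,a))+C\varepsilon/a\tag{1}$$
*for all $a\in(0,1]$. Moreover, for all such $a$ and all $t$,*
$$\frac{U(t)}m\le\frac{V(t-a)}m+G(0<|\theta|<a)+\frac{C\varepsilon}a.\tag{2}$$

With $S=S_m$, the error in $F_0$ is $O((\log\log m)^2/\sqrt{\log m})$, uniformly over $G$ and the noise distribution. The shift by $a$ in (2) allows for large atoms in $F_0$. For Gaussian noise it can be removed, even when $\Sigma$ is singular.

**Theorem 3.3.** *In the Gaussian model, fix $\alpha_0\in(0,1)$ and any $G$ with $\pi_0\ge1/2+\eta$. Take $S=S_m$ and $\alpha=\min\{\alpha_0,1/S_m\}$. Then for every $\tau>0$,*
$$\lim_{m\to\infty}\ \sup_\Sigma\ \Pr\Big(\sup_t|U(t)-V(t)|>\tau m\Big)=0,$$
*where the supremum is over all covariance matrices with $\Sigma_{ii}\le1$.*

The proofs are in Section S.2. They proceed by exhibiting measurable events, so probabilities involving $U$ may be read as outer probabilities.

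In outline, Theorem 3.1 holds because $f_1$ and $f_2$ are small only near their zeros, and Condition 3 keeps those zeros apart. For Theorem 3.2 we compare two admissible quadruples. Analytic continuation and (A3) give a single analytic function $H$ with $\tilde f_j\approx Hf_j$, and (A3) for the second quadruple shows that $H$ has no zeros. The majority of nulls keeps $\log H$ bounded on the real line, which forces $H$ to be nearly constant. Theorem 3.3 adds the observation that Gaussian noise rarely puts many nulls and many nonnulls in the same short interval.

## 4. Corollaries for multiple testing

An oracle who sees which hypotheses are null, and picks the lowest threshold with FDP at most $q'$, makes
$$R^*(q')=\max\{R(t):V(t)\le q'R(t)\}$$
rejections.

**Corollary 4.1 (Gaussian model).** *In the setting of Theorem 3.3,*
$$\Pr\{\mathrm{FDP}(\hat t)>q\}\le\min\{\alpha_0,1/S_m\}\to0.$$
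*For every $q'<q$, uniformly in $\Sigma$,*
$$R(\hat t)\ge R^*(q')-o_p(m).$$

*Proof.* The first claim is Theorem 3.1 with $\gamma=0$. Let $M=\sup_t|U(t)-V(t)|=o_p(m)$. If $R^*(q')\le M/(q-q')$, the second claim is trivial. Otherwise the oracle's threshold, taken to be an observed value, satisfies $U(t)\le q'R(t)+M\le qR(t)$. Then $R(\hat t)\ge R^*(q')$. ∎

The proof also gives a comparison with BH. Suppose that BH rejects at least a fixed fraction of the hypotheses with FDP at most $q'<q$. Then, outside an event of vanishing probability, our procedure keeps all of its rejections. Whether or not BH bursts, $U/R$ at the BH threshold consistently estimates its FDP whenever it rejects a fixed fraction.

The error bound in Corollary 4.1 also holds when $G$ varies with $m$. It therefore rules out the bursts that Kluger and Owen found under sparse nonnulls.

**Corollary 4.2 (Symmetric model).** *Let $m,n\to\infty$ at any relative rate, with $\pi_0\ge1/2+\eta$. Take $S=\min\{S_m,2^{n/5}\}$ and $\alpha=1/S$. With probability tending to one, uniformly over the error distribution, $\mathrm{FDP}(\hat t)\le q$ and (1) and (2) hold with $\varepsilon\to0$. If $n\ge3\log_2\log m$, then $\varepsilon$ is the same as in the Gaussian model.*

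*Proof.* We have $\gamma N^2=O(2^{-n}S^4)=O(2^{-n/5})$. Apply Theorems 3.1 and 3.2. For the last claim, $2^{n/5}\ge(\log m)^{3/5}\ge S_m$ for large $m$. ∎

## 5. Removing burstiness in a factor model

We now take the effect distribution of Kluger and Owen, $G=\pi_0\delta_0+\pi_1\delta_\mu$. The unknown pair $(\pi_1,\mu)$ lies in a known compact set $\Theta\subset(0,1/2)\times(0,\infty)$. Put $r=\pi_1/\pi_0<1$. The characteristic function of $G$ vanishes at
$$\zeta(\pi_1,\mu)=\frac{\pi+\mathrm i\log r}{\mu},$$
and this is its zero with the smallest positive real part.

We estimate the parameters by looking for a common zero of $p_1$ and $p_2$. Let $(\hat\pi_1,\hat\mu)$ minimize
$$\max_{j=1,2}|p_j(\zeta)|+m^{-1/4}\operatorname{Re}\zeta\tag{3}$$
over $\Theta$, where $\zeta=\zeta(\pi_1,\mu)$, and put $\hat r=\hat\pi_1/(1-\hat\pi_1)$. Since $R(t)\approx V(t)+rV(t-\mu)$, define
$$\hat V(t)=\sum_{k\ge0}(-\hat r)^kR(t-k\hat\mu).$$
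Let $\check t$ be the smallest observed value with $\hat V(t)\le qR(t)$, or $\infty$ if there is none.

**Condition 4.** For a fixed $\sigma>0$, there is a covariance matrix $\Gamma$ such that $\Sigma-\Gamma$ is positive semidefinite, $\Gamma_{ii}\ge\sigma^2$ for all $i$, and $\|\Gamma\|_{\rm op}\le\sigma^{-2}$.

**Note about Condition 4.** The factor part $\Sigma-\Gamma$ may have any rank. The condition follows from Conditions 1 and 2 of Kluger and Owen (2024), with $\Gamma$ the covariance of their mixing errors. Indeed, a Gaussian correlation is at most $2\pi$ times the corresponding mixing coefficient in absolute value, and their coefficients are summable. Their other five conditions are not needed.

**Theorem 5.1.** *In the Gaussian model the following hold, uniformly over $\Theta$ and over the matrices $\Sigma$ described.*

1. *For every $\Sigma$, $\ |\hat\pi_1-\pi_1|+|\hat\mu-\mu|=O_p(m^{-1/2})$.*
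2. *If $\Sigma_{ii}\ge\sigma^2$ for all $i$, and so for every correlation matrix, then $\hat V(t)-V(t)=O_p(\sqrt m)$ at each fixed $t$.*
3. *Under Condition 4, $\ \sup_t|\hat V(t)-V(t)|=O_p(\sqrt m)$. For fixed $q\in(0,1/2]$, we also have $m/R(\check t)=O_p(1)$ and*
$$\mathrm{FDP}(\check t)=q+O_p(m^{-1/2}).$$

The proof is in Section S.3. The FDP thus concentrates at its target at the rate that BH achieves under independence. The procedure also rejects a positive fraction of the hypotheses, which BH can fail to do for some values of the factors.

## 6. Lower bounds

Let $\Sigma_{1/2}$ be the correlation matrix whose off-diagonal entries all equal $1/2$. The first result shows that Corollary 4.1 fails with a single replicate.

**Theorem 6.1.** *Consider a possibly randomized procedure that sees only $X=\theta+Z$, with $Z\sim\mathcal N(0,\Sigma)$. Suppose that for each $\mu>0$ it makes at least one rejection with probability tending to one when $\Sigma=\Sigma_{1/2}$ and $G=\frac34\delta_0+\frac14\delta_\mu$. Then under the global null,*
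$$\liminf_{m\to\infty}\ \sup_\Sigma\ \Pr(\mathrm{FDP}=1)\ge\tfrac12,$$
*where $\Sigma$ ranges over two-factor correlation matrices.*

*Proof.* Let the $B_i$ be IID $\mathrm{Bern}(1/4)$, and independently let $c_0,c_1,e_1,\dots,e_m$ be IID $\mathcal N(0,1/2)$. Put $X_i=c_{B_i}+e_i$. Given $B$, this is the global null with a two-factor correlation matrix.

Given instead that $c_1-c_0=\mu>0$, we have $X_i=\mu B_i+c_0+e_i$ with $c_0\sim\mathcal N(-\mu/2,1/4)$. The density of $c_0$ is at most a constant, depending on $\mu$, times the $\mathcal N(0,1/2)$ density. By hypothesis, the conditional probability of no rejection therefore tends to zero.

By dominated convergence, the probability of a rejection is at least $\Pr(c_1>c_0)-o(1)=1/2-o(1)$. The same bound holds conditionally on some value of $B$. ∎

The second result shows that the rate in (1) is optimal up to $(\log\log m)^2$. Its proof is a Fourier construction of the kind used by Cai and Jin (2010) and Kotekal and Gao (2024).

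**Theorem 6.2.** *In the Gaussian model with $\Sigma=\Sigma_{1/2}$, there is $c_\eta>0$ such that every estimator $\hat F$ satisfies*
$$\liminf_{m\to\infty}\ \sup_{G:\,\pi_0\ge1/2+\eta}\Pr\big\{W_1(\hat F,F_0)\ge c_\eta/\sqrt{\log m}\big\}\ge\tfrac12.$$

*Proof.* Write $X_i^{(0)}=\theta_i+c+e_i$, where $c$ and the $e_i$ are IID with the $\mathcal N(0,1/2)$ density $\varphi$. The difference of the replicates is independent of these variables and carries no information.

Let $\chi$ be smooth, even, compactly supported and equal to one on $[-1,1]$. Let $K_T$ have Fourier transform $\chi(s/T)$, with $T=4\sqrt{\log m}$. Put $p=1/2+\eta$ and $a=(1-p)/(T\|K_1'\|_1)$. The signed measure $\nu=p(\delta_0-\delta_a)*K_T$ has positive and negative parts $\nu^\pm$ of equal mass $\beta\le1-p$. Define $G$ and $G'$ by
$$G=p\delta_0+\nu^-+(1-p-\beta)\delta_1,\qquad G'*\delta_a=p\delta_a+\nu^++(1-p-\beta)\delta_1.$$
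Both have mass at least $p$ at zero. Put $u(s)=e^{-s^2/4}(1-\chi(s/T))$. By Cauchy–Schwarz and Plancherel,
$$\|(G-G'*\delta_a)*\varphi\|_1\le2\|\varphi-K_T*\varphi\|_1\le C(\|u\|_2+\|u'\|_2)\le Ce^{-T^2/5}=o(1/m).$$

Since also $a\to0$, the law of $(X^{(0)},c)$ under $G$ and that of $(X^{(0)},c-a)$ under $G'$ are within $o(1)$ in total variation. Under one of $G$ and $G'$, any estimator of $c$ therefore errs by at least $a/2$ with probability at least $1/2-o(1)$. Apply this to the mean of $\hat F$. The mean of $F_0$ is $c+O_p(m^{-1/2})$, and $W_1$ bounds the difference of means. ∎

**Remark.** In the symmetric model an error probability of order $2^{-n}$ is unavoidable. Take the global null and add $\pm v$ to each error vector, with independent uniform signs, where $v$ has bounded IID entries. With probability $2^{-n}$ all the signs are positive, and the data look exactly as if $\theta=v$.

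## 7. Discussion

In the two-group model, correcting bursts is an easier problem than estimating the correlations that cause them. Two replicates cannot determine an arbitrary covariance matrix, yet they determine the realized FDP. The second difficulty raised by Kluger and Owen, estimating factors from few samples, is therefore not a barrier in principle. Nor is sparsity needed, since a majority of nulls is enough.

Their first difficulty, signal aligned with a factor, is excluded by the two-group model, and some such assumption is necessary. In the proof of Theorem 6.1, suppose that the effects were $\mu B_i$ for the same blocks $B$ that define the noise. They could not then be consistently told apart from the global null, even with $\Sigma$ known.

Three problems remain open. The power statements have additive error $o_p(m)$, so they are uninformative when the nonnulls are a vanishing fraction, although FDP control continues to hold. We have not given an efficient way to compute $U$, or a sharp calibration of (A3), and we make no claim about performance at realistic $m$. Finally, it would be useful to know how the rate in (1) improves with further replicates.

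## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* 99.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Stat. Soc. B* 79.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107.

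Fan, J., Ke, Y., Sun, Q. and Zhou, W.-X. (2019). FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. *J. Amer. Statist. Assoc.* 114.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Hemerik, J., Solari, A. and Goeman, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika* 106.

Kluger, D. M. and Owen, A. B. (2024). A central limit theorem for the Benjamini-Hochberg false discovery proportion under a factor model. *Bernoulli* 30. arXiv:2104.08687.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv preprint.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

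Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. *Scand. J. Statist.* 33.

Owen, A. B. (2005). Variance of the number of false discoveries. *J. R. Stat. Soc. B* 67.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Sun, L. (2026). Why the Benjamini–Hochberg procedure tolerates correlated noise, and when it does not. arXiv:2611.35461.

Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.

Zheng, F., Li, P., Jiang, Y. and Yu, T. (2026). Revisiting dependence in multiple testing: empirical distribution approaches for FDP control. arXiv:2609.06509.

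# Supplement: Proofs of Theorems 3.1, 3.2, 3.3 and 5.1

## S.1. Background needed to prove the theorems

Besides Jensen's formula and the inequalities of Harnack, Hoeffding and Kolmogorov, we use the following standard facts.

**Lemma S.1.1.**

1. *(Borel–Carathéodory.) If $u$ is analytic for $|s|<T$, with $u(0)=0$ and $\operatorname{Re}u\le M$, then $|u|\le2M$ on $\mathbb D_{T/2}$.*
2. *(Two constants.) Let $u$ be analytic near $\mathbb D_T$, with $|u|\le M$ on $\mathbb D_T$ and $|u|\le M_0\le M$ on $[-T,T]$. Then*
$$|u(s)|\le M_0(M/M_0)^{\min\{3/5,\ 2|s|/T\}},\qquad s\in\mathbb D_{T/2}.$$
3. *(Cauchy–Pompeiu.) If $u$ is continuously differentiable near $\mathbb D_T$, there is an analytic $H$ on $|s|<T$ with $|u-H|\le2T\sup_{\mathbb D_T}|\partial u/\partial\bar s|$.*

Part 2 is the maximum principle for $\log|u|$ on each half-disc, where the harmonic measure of the arc is $\frac2\pi\arctan\{2T|\operatorname{Im}s|/(T^2-|s|^2)\}$. In part 3, $H$ is the Cauchy integral of $u$ over $|s|=T$.

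**Lemma S.1.2.** *If $e$ is a Gaussian vector with correlation matrix $\Omega$ and the functions $u_i$ are bounded, then*
$$\operatorname{var}\sum_iu_i(e_i)\le\|\Omega\|_{\rm op}\sum_i\operatorname{var}u_i(e_i).$$

This follows by expanding in Hermite polynomials. By Schur's inequality, every entrywise power of $\Omega$ has operator norm at most $\|\Omega\|_{\rm op}$.

## S.2. Proofs of Theorems 3.1, 3.2 and 3.3

### S.2.1. Proof of Theorem 3.1

**Lemma S.2.1.** *Suppose that $\int e^{z^2/8}dF\le A$. The characteristic function $f$ of $F$ is entire, satisfies $|f|\le e^N$ on $\mathbb D_{6S}$, and has at most $N$ zeros in $\mathbb D_{2S}$. If $0<\rho\le1$, $s\in\mathbb D_S$ and $|f(s)|<(\rho/e^2)^N$, then $|1-s/a|<\rho$ for one of these zeros $a$.*

*Proof.* Since $|sz|\le2|s|^2+z^2/8$, we have $|f(s)|\le Ae^{2|s|^2}$, which gives the first bound. Let $a_1,\dots,a_l$ be the zeros in $\mathbb D_{2S}$, with multiplicity. As $f(0)=1$, Jensen's formula gives $l\log3\le N$.

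The function $u(s)=f(s)/\prod_k(1-s/a_k)$ is entire, with $u(0)=1$. It satisfies $|u|\le e^N$ on $|s|=6S$, and hence on $\mathbb D_{6S}$. So $N-\log|u|$ is nonnegative and harmonic for $|s|<2S$. By Harnack's inequality it is at most $3N$ on $\mathbb D_S$. Thus $|f(s)|\ge e^{-2N}\prod_k|1-s/a_k|$ on $\mathbb D_S$, which gives the last claim. ∎

**Proposition S.2.1.** *Under Condition 3, the probability that $F_1,F_2$ satisfy (A1) but violate (A3) is at most $\alpha/3+\gamma N^2$.*

*Proof.* Let $y_{j,1}\le y_{j,2}\le\cdots$ be the moduli of the zeros of the empirical characteristic function of $Y^{(j)}$. These are independent of $(\xi_1,\xi_2)$, and the zeros of $f_j$ have moduli $y_{j,k}/\xi_j$. Put $\rho=\alpha/(27N^2)$, so that $\kappa\le(\rho/e^2)^N$.

Suppose that (A1) holds and (A3) fails at $s$. By Lemma S.2.1 there are $k,l\le N$ such that both $|s|\xi_1/y_{1,k}$ and $|s|\xi_2/y_{2,l}$ lie in $(1-\rho,1+\rho)$. Hence
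$$\big|\log(\xi_1/\xi_2)-\log(y_{1,k}/y_{2,l})\big|\le\log\frac{1+\rho}{1-\rho}\le3\rho.$$
Given $(Y^{(1)},Y^{(2)})$, each such event has probability at most $9\rho+\gamma$. There are at most $N^2$ of them. ∎

We now prove the theorem. By Markov's inequality, (A1) fails for the true quadruple with probability at most $6/A=\alpha/3$.

Next condition on the noise. The entries of $X^{(j)}$ are then independent, with average distribution $G*F_j$. Consider the open and closed half-lines ending at the $k/m$ quantiles of $G*F_j$, for $1\le k<m$. The distance $\|P_j-G*F_j\|_{\rm KS}$ exceeds the largest deviation over these sets by at most $1/m$. Also, as $t$ varies, $V(t)/m-\pi_0F_0[t,\infty)$ is either zero or one of $m$ centered averages of independent indicators.

Apply Hoeffding's inequality to these at most $7m$ averages. Outside an event of probability $\alpha/3$, (A2) holds and
$$\sup_t\big|V(t)/m-\pi_0F_0[t,\infty)\big|\le d_m.\tag{S1}$$
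Let $\mathcal E$ be the event that (A1)–(A3) and (S1) hold for the true quadruple. By Proposition S.2.1 it has the stated probability, and $V\le U$ on $\mathcal E$. ∎

### S.2.2. Proof of Theorem 3.2

Work on $\mathcal E$ and fix an admissible quadruple. The argument is deterministic. Constants depend only on $\eta$, and $m$ is large. If $S<e^8$, then $A$ and $1/\varepsilon$ are bounded and the claims are trivial, so assume $S\ge e^8$.

Call a quantity *moderate* if its modulus is at most $\exp(C\log m/\log\log m)$. Call it *negligible* if it is $m^{-1/10}$ times a moderate quantity. Since $\alpha\ge1/S$,
$$N+\log(1/\kappa)\le CS^2\log S\le C\log m/\log\log m.$$
Thus $A$, $e^N$, $1/\kappa$ and $\sqrt m\,d_m$ are moderate. By Lemma S.2.1 and Cauchy's estimate, so are $f_j$, $\tilde f_j$ and their derivatives on $\mathbb D_{2S}$. A negligible quantity times a moderate one is negligible, and negligible quantities are eventually smaller than $\varepsilon$.

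**Step 1: a common ratio on the real line.** Since $G$ may have heavy tails, we taper it. Let $w(x)=(1-|x|m^{-1/4})_+$. For real $s$ put
$$g(s)=\int e^{\mathrm is\theta}w(\theta)\,G(d\theta),$$
and define $\tilde g$ likewise. Both have modulus at most one. Because of the atom at zero, both have real part at least $2\eta$. So $h=g/\tilde g$ takes values in the compact set
$$\mathcal K=\{z:\ 2\eta\le|z|\le1/(2\eta),\ |\arg z|\le2\arccos(2\eta)\},$$
which is disjoint from $(-\infty,0]$.

The function $e^{\mathrm isx}w(x)$ has total variation at most $2+|s|m^{1/4}$. Integrate it against $G*F_j-\tilde G*\tilde F_j$. Using (A2) and $|w(\theta+z)-w(\theta)|\le|z|m^{-1/4}$, we get
$$|gf_j-\tilde g\tilde f_j|(s)\le2d_m(2+|s|m^{1/4})+m^{-1/4}\int|z|\,d(F_j+\tilde F_j).$$
Hence, for a moderate $L$ and $j=0,1,2$,
$$|\tilde f_j-hf_j|\le Lm^{-1/4}\quad\text{on }[-2S,2S].\tag{S2}$$

**Step 2: extending the ratio to a disc.** The entire function $J=\tilde f_1f_2-\tilde f_2f_1$ is moderate on $\mathbb D_{2S}$. By (S2), $|J|\le2Lm^{-1/4}$ on $[-2S,2S]$. Part 2 of Lemma S.1.1 shows that $J$ is negligible on $\mathbb D_S$.

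By (A3), $\Lambda=|f_1|^2+|f_2|^2\ge\kappa^2$ on $\mathbb D_S$. Put $u=(\tilde f_1\overline{f_1}+\tilde f_2\overline{f_2})/\Lambda$. Direct calculation gives
$$\tilde f_1-uf_1=\frac{\overline{f_2}J}\Lambda,\qquad \tilde f_2-uf_2=-\frac{\overline{f_1}J}\Lambda,\qquad \frac{\partial u}{\partial\bar s}=\frac1\Lambda\sum_{j=1}^2(\tilde f_j-uf_j)\overline{f_j'}.$$
All three are negligible. By part 3 of Lemma S.1.1 there is an analytic $H$ such that
$$\tilde f_j-Hf_j\ \text{ is negligible for }|s|<S\text{ and }j=1,2.\tag{S3}$$
Taking $s=0$ shows that $H(0)-1$ is negligible. After adding a constant to $H$, we may assume $H(0)=1$.

By (S2), (S3) and (A3), $H-h$ is negligible on $(-S,S)$. Consequently
$$\tilde f_0-Hf_0\ \text{ and }\ g-H\tilde g\ \text{ are negligible on }(-S,S).\tag{S4}$$

**Step 3: bounding the ratio.** Combine (S3) with (A3) for each of the two quadruples. This gives
$$\kappa e^{-N}/2\le|H(s)|\le2e^N/\kappa,\qquad|s|<S.$$
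So $H=e^\ell$ for an analytic $\ell$ with $\ell(0)=0$ and $\operatorname{Re}\ell\le CS^3$. By part 1 of Lemma S.1.1, $|\ell|\le CS^3$ on $\mathbb D_{S/2}$.

On $(-S,S)$ the function $H$ stays within a negligible distance of $\mathcal K$. By continuity $\ell$ is its principal logarithm there, so $|\ell|\le C$ on $(-S,S)$.

Apply part 2 of Lemma S.1.1 to $\ell$ with $T=S/2$. Since $2/\varepsilon\le S/4$, we get $|\ell|\le C(S^3)^{8/\log S}=Ce^{24}$ on $\mathbb D_{2/\varepsilon}$. Therefore
$$H(0)=1,\qquad|H|\le C\quad\text{on }\mathbb D_{2/\varepsilon}.\tag{S5}$$

**Step 4: the realized null.** Fix a probability density $K$ whose characteristic function $\hat K$ is smooth and supported in $[-1,1]$. Put $K_\varepsilon(x)=K(x/\varepsilon)/\varepsilon$ and $\Delta(t)=\tilde F_0[t,\infty)-F_0[t,\infty)$. Fourier inversion gives
$$\Delta*K_\varepsilon(t)=\frac1{2\pi}\int e^{-\mathrm ist}\,\frac{\tilde f_0(s)-f_0(s)}{\mathrm is}\,\hat K(\varepsilon s)\,ds.$$
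Write $\tilde f_0-f_0=(H-1)f_0+(\tilde f_0-Hf_0)$. On $[-1/\varepsilon,1/\varepsilon]$ the second term is negligible, vanishes at zero and has a moderate derivative. Splitting the integral at $|s|=1/m$ shows that its contribution is negligible, uniformly in $t$.

The first term contributes $\int\psi((t-z)/\varepsilon)\,F_0(dz)$, where
$$\psi(x)=\frac1{2\pi}\int e^{-\mathrm ivx}\,\frac{H(v/\varepsilon)-1}{\mathrm iv}\,\hat K(v)\,dv.$$
By (S5), $(H(v/\varepsilon)-1)/v$ is analytic and bounded on $\mathbb D_2$, so its first two derivatives are bounded on $[-1,1]$. Two integrations by parts give $|\psi(x)|\le C/(1+x^2)$. It follows that
$$\int_{|t|\le\log m}|\Delta*K_\varepsilon(t)|\,dt\le C\varepsilon.$$
Also $\|\Delta-\Delta*K_\varepsilon\|_1\le2\varepsilon\int|x|K(x)\,dx$. By (A1), $|\Delta(t)|\le Ae^{-t^2/8}$, so the integral of $|\Delta|$ over $|t|>\log m$ is negligible. Together these give $W_1(\tilde F_0,F_0)\le C\varepsilon$.

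**Step 5: the null proportion.** By (S5) and Schwarz's lemma, $|H(s)-1|\le C\varepsilon|s|$ for $|s|\le1/\varepsilon$. With (S4), this gives $|g(s)-\tilde g(s)|\le C\varepsilon(1+|s|)$ for real $s$ in that range. The same bound is trivial for $|s|>1/\varepsilon$. So for smooth, compactly supported $\chi$,
$$\Big|\int\chi w\,d(G-\tilde G)\Big|\le C\varepsilon\int(1+|s|)\,|\hat\chi(s)|\,ds.\tag{S6}$$
Take $\chi(\theta)=\chi_0(\theta/a)$, where $0\le\chi_0\le1$, $\chi_0(0)=1$ and $\chi_0$ is supported in $(-1,1)$. Then
$$\tilde\pi_0\le\int\chi w\,d\tilde G\le G((-a,a))+C\varepsilon/a,$$
which completes (1).

Finally, monotonicity gives $\tilde F_0[t,\infty)\le F_0[t-a,\infty)+W_1(\tilde F_0,F_0)/a$. Combined with (1) and (S1), this proves (2). ∎

### S.2.3. Proof of Theorem 3.3

For large $m$ we have $\alpha=1/S_m$, so Theorem 3.2 applies and $\Pr(\mathcal E)\to1$ uniformly in $\Sigma$. Work on $\mathcal E$, and fix $b,\beta>0$. Below, $o(1)$ terms are deterministic and uniform in $t$, $\Sigma$ and the admissible quadruple.

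Let $G_1=G-\pi_0\delta_0$, $\nu_0=\pi_0F_0$ and $\nu_1=G_1*F_0$, so that $G*F_0=\nu_0+\nu_1$. Define $\tilde\nu_0,\tilde\nu_1$ likewise. We bound $\Delta_0(t)=\tilde\nu_0[t,\infty)-\nu_0[t,\infty)$ in two ways.

First, (1) with $a=\sqrt\varepsilon$ gives
$$\Delta_0(t)\le\nu_0[t-b,t)+o(1).\tag{S7}$$

Second, (A2) gives $\Delta_0(t)\le\nu_1[t,\infty)-\tilde\nu_1[t,\infty)+2d_m$. Choose a smooth $\chi$ with values in $[0,1]$, compact support avoiding zero, and $\int\chi\,dG\ge\pi_1-\beta$. Choose a smooth nondecreasing $\phi$ that is zero on $(-\infty,0]$ and one on $[b,\infty)$. Then
$$\tilde\nu_1[t,\infty)\ge\iint\phi(\theta+z-t)\,\chi(\theta)\,w(\theta)\,\tilde G(d\theta)\,\tilde F_0(dz).$$
By (1), replacing $\tilde F_0$ by $F_0$ changes the integral by $o(1)$. The functions $\theta\mapsto\phi(\theta+x)\chi(\theta)$ have a common compact support and uniformly bounded derivatives up to order three. By (S6), replacing $\tilde G$ by $G$ therefore also changes it by $o(1)$. Finally, $w\to1$ uniformly on the support of $\chi$.

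It follows that $\tilde\nu_1[t,\infty)\ge\nu_1[t+b,\infty)-\beta-o(1)$, and so
$$\Delta_0(t)\le\nu_1[t,t+b)+\beta+o(1).\tag{S8}$$

For every $t$, the product $\nu_0[t-b,t)\,\nu_1[t,t+b)$ is at most
$$T_b=\frac1{m^2}\sum_{i,l}G_1\big\{\theta:|Z_l^{(0)}-Z_i^{(0)}+\theta|\le2b\big\}.$$
The smaller factor is thus at most $\sqrt{T_b}$. By (S1), (S7) and (S8),
$$0\le\frac{U(t)-V(t)}m\le\sqrt{T_b}+\beta+o(1)\quad\text{for all }t.$$

A centered normal density of any variance is at most $1/(4|x|)$ at $x$. Hence
$$\Pr\big(|Z_l^{(0)}-Z_i^{(0)}+\theta|\le2b\big)\le\min\{1,4b/|\theta|\},$$
and this also holds when the variance is zero. So $\mathbb ET_b\le\int\min\{1,4b/|\theta|\}\,G_1(d\theta)$. This bound does not involve $\Sigma$, and it tends to zero as $b\downarrow0$. Take $\beta=\tau/2$, apply Markov's inequality, and let $m\to\infty$ and then $b\downarrow0$. ∎

## S.3. Proof of Theorem 5.1

**Part 1.** Fix $S\ge1$ with $\zeta(\Theta)\subset\mathbb D_S$, and fix $\alpha\in(0,1)$. By Markov's inequality and Proposition S.2.1, with probability at least $1-\alpha$ the true $f_1,f_2$ satisfy (A3). Here $\kappa$ does not depend on $m$.

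Let $\varphi_G(s)=\pi_0+\pi_1e^{\mathrm i\mu s}$. Then
$$p_j(s)-\varphi_G(s)f_j(s)=\frac1m\sum_i\big(e^{\mathrm is\theta_i}-\varphi_G(s)\big)e^{\mathrm isZ_i^{(j)}}.$$
Given the noise, the terms are independent and centered. The second moment of the left side is therefore $O(1/m)$, uniformly on $|s|=S+1$. By Cauchy's formula,
$$M\equiv\max_{j=1,2}\sup_{\mathbb D_S}|p_j-\varphi_Gf_j|=O_p(m^{-1/2}).$$

The zeros of $\varphi_G$ are $\zeta_k=\zeta(\pi_1,\mu)+2\pi k/\mu$ for $k\in\mathbb Z$. Let $\zeta_k$ be the one nearest to $\hat\zeta=\zeta(\hat\pi_1,\hat\mu)$. Since $\operatorname{Re}\hat\zeta>0$, we have $k\ge0$.

Now $\varphi_G(\hat\zeta)=\pi_0(1-e^{\mathrm i\mu(\hat\zeta-\zeta_k)})$, and $\mu(\hat\zeta-\zeta_k)$ has real part in $[-\pi,\pi]$ and bounded imaginary part. Hence $|\varphi_G(\hat\zeta)|\ge c|\hat\zeta-\zeta_k|$, where $c>0$ depends only on $\Theta$. Comparing the criterion (3) at $\hat\zeta$ and at $\zeta_0$ gives
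$$(c\kappa-m^{-1/4})\,|\hat\zeta-\zeta_k|+\frac{2\pi k}{\mu}\,m^{-1/4}\le2M.$$
Outside an event of probability $\alpha+o(1)$, this forces $k=0$ and $|\hat\zeta-\zeta_0|\le4M/(c\kappa)$. The inverse map, given by $\mu=\pi/\operatorname{Re}\zeta$ and $r=e^{\mu\operatorname{Im}\zeta}$, is Lipschitz on $\zeta(\Theta)$. Since $\alpha$ is arbitrary, part 1 follows.

**Part 2.** Put $v(t)=\pi_0F_0[t,\infty)$. Condition on the noise, order the tests by $Z_i^{(0)}$, and apply Kolmogorov's maximal inequality. Uniformly in $t$,
$$\frac{V(t)}m=v(t)+O_p(m^{-1/2}),\qquad\frac{R(t)}m=v(t)+rv(t-\mu)+O_p(m^{-1/2}).\tag{S9}$$
Both $r$ and $\hat r$ are bounded away from one. By part 1, replacing $\hat r$ by $r$ changes $\hat V(t)/m$ by $O_p(m^{-1/2})$. Substituting (S9) and regrouping gives, uniformly in $t$,
$$\frac{\hat V(t)-V(t)}m=\sum_{k\ge1}(-r)^k\big\{v(t-k\hat\mu)-v(t-(k-1)\hat\mu-\mu)\big\}+O_p(m^{-1/2}).\tag{S10}$$

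Let $b=Bm^{-1/2}$. For a large constant $B$, the event $|\hat\mu-\mu|\le b$ has probability as close to one as we wish. On it, the sum in (S10) is bounded in absolute value by
$$\sum_{k\ge1}r^kF_0[t-k\mu-kb,\ t-k\mu+kb].$$
For fixed $t$ this has expectation at most $\sum_kr^kkb/\sigma=O(m^{-1/2})$, which proves part 2.

**Part 3.** Let $Q(b)=\sup_tF_0[t,t+b]$. On the same event, the sum in (S10) is at most $Q(b)r/(1-r)$ in absolute value for all $t$.

Under Condition 4, $Z^{(0)}$ has the distribution of $Z'+e$, where $Z'\sim\mathcal N(0,\Sigma-\Gamma)$ and $e\sim\mathcal N(0,\Gamma)$ are independent. Partition $\mathbb R$ into half-open intervals $I_l$ of length $b$. Then $\mathbb E\{F_0(I_l)\mid Z'\}\le b/\sigma$, and Lemma S.1.2 gives
$$\sum_l\operatorname{var}\{F_0(I_l)\mid Z'\}\le\frac1{\sigma^4m}.$$
Therefore $Q(b)\le2\max_lF_0(I_l)=O_p(m^{-1/2})$. This shows that $M'\equiv\sup_t|\hat V(t)-V(t)|=O_p(\sqrt m)$.

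Next we show that a positive fraction is rejected. Fix a large $A$, and work on the event $\int e^{z^2/8}dF_0\le A$, which has probability at least $1-2/A$. Put $t_k=-\sqrt{8\log(2A)}+k\mu$, so that $v(t_0)\ge1/4$. Let $k\ge1$ be the first index with $v(t_k)\le(qr/2)v(t_{k-1})$. Then
$$v(t_{k-1})\ge\tfrac14(qr/2)^{k-1}.$$
Since $v(t)\le Ae^{-t^2/8}$ for $t>0$, the index $k$ is bounded in terms of $A$, $q$ and $\Theta$. So $v(t_{k-1})\ge c'$ for a constant $c'>0$. By (S9),
$$qR(t_k)-V(t_k)\ge(qr/2)\,c'm-O_p(\sqrt m).$$
Outside an event of vanishing probability, the smallest observation at or above $t_k$ therefore satisfies $\hat V\le qR$, and $R(\check t)\ge R(t_k)\ge rc'm/4$. As $A$ is arbitrary, $m/R(\check t)=O_p(1)$.

It remains to show that $V(\check t)-qR(\check t)=O_p(\sqrt m)$. The definition of $\check t$ gives $V(\check t)\le qR(\check t)+M'$. For the lower bound there are two cases.

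If every hypothesis is rejected, then $V(\check t)-qR(\check t)=(\pi_0-q)m+O_p(\sqrt m)$, and $\pi_0>q$.

Otherwise the next smaller observed value $t'$ has $\hat V(t')>qR(t')\ge qR(\check t)$. At most $mQ(b)$ nulls take the value $t'$, so
$$V(\check t)\ge V(t')-mQ(b)\ge qR(\check t)-M'-mQ(b).$$

In both cases $V(\check t)-qR(\check t)\ge-O_p(\sqrt m)$. Dividing by $R(\check t)$ gives $\mathrm{FDP}(\check t)=q+O_p(m^{-1/2})$. ∎
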